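# The exact benefit of related tasks for learning shifted rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract** Ben-David and Schuller Borbely call learning tasks related if their distributions are images of one another under a known group of transformations. Their main example is agnostic learning of axis-aligned rectangles in $\mathbb R^d$ under shifts, where their bound reduces the sample size by a constant factor. We show that the true benefit is a change of exponent. With $n$ tasks and $m\ge d$ examples per task, the minimax expected excess error on a target task is, up to absolute constants,
$$\sqrt{d/(nm)}+(d/m)^{3/4}.$$
Their learning paradigm has worst-case excess error of order at least $\sqrt{d/m}$ for every $n$. We also show that, as long as $\ln(8n)\le m/d$, learning only the side lengths, which all tasks share, is no easier, up to a factor $\ln^{5/4}(8n)$. Our upper bound remains valid under arbitrary increasing recalibrations of the coordinates. With exponent $2/3$ and a logarithmic factor, it extends to every shift-closed VC class of convex sets under shifts.

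**Keywords** Learning theory · Multi-task learning · Task relatedness · Minimax lower bounds · Axis-aligned rectangles

## 1 Introduction

The usual explanation for the success of multi-task learning is that extra tasks reveal a smaller hypothesis class in which to search. On this account, even unlimited extra data leaves the learner with an ordinary learning problem for the smaller class. The VC-dimension goes down, but in the agnostic setting the target task still needs order $1/\epsilon^2$ examples to reach excess error $\epsilon$.

Ben-David and Schuller Borbely (2008) made this explanation precise for tasks whose distributions are related by a group of transformations. Their paradigm, MT-ERM, uses all the tasks to choose an equivalence class of hypotheses, and then minimizes the target's empirical error in that class. For rectangles under shifts, the first step chooses the side lengths and the second chooses the position. For $n>d>1$, their analysis replaces the VC-dimension $2d$ by $\lfloor 3d/2\rfloor$.

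We determine how far this can be improved. For all sufficiently small $\epsilon$, the number of examples per task that is necessary and sufficient for expected excess error $\epsilon$ is
$$\Theta\left(\frac{d}{\epsilon^{4/3}}+\frac{d}{n\epsilon^2}\right).$$
No assumption is made on the noise or on the smoothness of the distributions.

The exponent has a simple source. A shift that carries mass $r$ across the boundary of a rectangle changes the distribution of the unlabeled points by order $r$. Comparing unlabeled samples therefore locates the rectangle up to mass $r\approx\sqrt{d/m}$. Choosing among classifiers that differ on mass $r$ then costs about $\sqrt{rd/m}=(d/m)^{3/4}$.

One might expect this cost to be specific to the position, which has to be found separately for each task. The side lengths are common to all tasks, so more tasks ought to keep improving them. Our main lower bound shows that they hardly do. Beyond about $\sqrt{m/d}$ tasks, and until $n$ is exponential in $m/d$, the error can fall by at most a power of $\log n$.

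Sect. 2 sets up the model and Sect. 3 describes our learning paradigm. We prove the upper bound in Sect. 4 and the lower bounds in Sect. 5. Sect. 6 treats general classes of convex sets.

### 1.1 Previous work

The model and the rectangle example go back to Ben-David et al. (2002), who treated the realizable case. The agnostic analysis of Ben-David and Schuller Borbely (2008) builds on Baxter (2000), and we know of no better published rate for this example. The representation-learning bounds of Maurer et al. (2016) and the agnostic multi-task bounds of Aliakbarpour et al. (2024) keep a term of order $m^{-1/2}$. Their models impose no relation on the marginal distributions. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) study a different model, in which the tasks share an optimal classifier.

Several of our tools are borrowed. Measuring the distance between tasks on unlabeled samples is standard in domain adaptation (Ben-David et al. 2010). Our distance uses the successive blocks of Wald (1943) and Tukey (1947). Localization is the usual route to fast rates under noise conditions (Massart and Nédélec 2006), and the exponent $3/4$ arises for a similar reason in the expansion of sample quantiles (Bahadur 1966; Kiefer 1967). Hiding a high-frequency perturbation behind a random shift is a technique from deconvolution (Fan 1991). Related lower bounds concern shifted signals in Gaussian noise (Bigot and Gadat 2010; Bandeira et al. 2020).

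## 2 A model of related tasks

We identify a classifier with the set on which it predicts 1. For a distribution $P$ on $\mathbb R^d\times\{0,1\}$ and a sample $S$, let $Er^P(h)$ and $\hat{Er}^S(h)$ be the true and empirical errors of $h$. For a class $H$, let $Er^P(H)=\inf_{h\in H}Er^P(h)$. The *excess error* of $h$ over the hypothesis class $\mathbb H$ is
$$\mathcal E^P(h)=Er^P(h)-Er^P(\mathbb H).$$

For a bijection $f$ of $\mathbb R^d$, let $fP$ be the law of $(f(x),b)$ when $(x,b)\sim P$. We use the same notation for distributions on $\mathbb R^d$.

**Definition 1** Let $\mathcal F$ be a group of bijections under which $\mathbb H$ is closed. Distributions $P_1,\dots,P_n$ are *$\mathcal F$-related* if each is the image of $P_1$ under a member of $\mathcal F$.

The learner knows $\mathbb H$ and $\mathcal F$, and receives independent samples $S_i\sim P_i^m$. Its target is $P_1$. Except in Definition 3, Lemma 1 and Sect. 6, $\mathbb H$ is the class of closed bounded axis-aligned rectangles. We consider two groups:

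- $\mathcal F_{\rm shift}$ consists of the Euclidean shifts.
- $\mathcal F_{\rm mon}\supset\mathcal F_{\rm shift}$ consists of the maps that apply an increasing bijection of $\mathbb R$ to each coordinate.

We write $[h]$ for the set of shifts of $h$. Choosing $[h]$ amounts to choosing side lengths.

**Definition 2** Let
$$\mathcal R_{\mathcal F}(d,n,m)=\inf\sup\ \mathbb E\,\mathcal E^{P_1}(\hat h).$$
The infimum is over all learners, which may be randomized and may output any classifier $\hat h$. The supremum is over $\mathcal F$-related tasks. For $\mathcal F_{\rm shift}$-related tasks and learners that output a rectangle, let
$$\mathcal R_{\rm side}(d,n,m)=\inf\sup\ \mathbb E\big[Er^{P_1}([\hat h])-Er^{P_1}(\mathbb H)\big].$$

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We make the usual measurability assumptions on classes and tie-breaking rules.

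## 3 Learning with an alignment penalty

MT-ERM lets each task move the hypothesis at no cost. We charge for a move according to how badly it aligns the unlabeled samples. Let $\hat\mu_i$ be the empirical distribution of the unlabeled points of $S_i$. Let $\|\cdot\|$ be a seminorm on signed measures that is invariant under $\mathcal F$.

**Definition 3** (Penalized MT-ERM) For $n\ge2$ and $\lambda>0$, define
$$\Phi_i(h,f)=\hat{Er}^{S_i}(f(h))+\lambda\|\hat\mu_i-f\hat\mu_2\|,\qquad h\in\mathbb H,\ f\in\mathcal F.$$

1. Choose $\hat h,f_2,\dots,f_n$ to minimize $\sum_{i=2}^n\Phi_i(\hat h,f_i)$, without looking at $S_1$.
2. Choose $f_1$ to minimize $\Phi_1(\hat h,f_1)$, and output $f_1(\hat h)$.

For the seminorms that we use, the scores take finitely many values, so the minima exist.

For rectangles, the following seminorm avoids all logarithmic losses. Let $\mathcal C_{2l-1}$ and $\mathcal C_{2l}$ consist of the halfspaces $\{x_l\le t\}$ and $\{x_l\ge t\}$ respectively, together with $\mathbb R^d$. Each $\mathcal C_j$ is a chain under inclusion.

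**Definition 4** A *frame* is a sequence $a=(H_1,\dots,H_{2d})$ with $H_j\in\mathcal C_j$. Let $\iota_a(x)$ be the least $j$ with $x\notin H_j$, or $2d+1$ if there is none. Define
$$\|\nu-\nu'\|=\sup_a\sum_{j=1}^{2d+1}\big|\nu(\iota_a=j)-\nu'(\iota_a=j)\big|.$$

We identify a rectangle with the frame formed by its faces. Every $f\in\mathcal F_{\rm mon}$ maps each chain onto itself and satisfies $\iota_{f(a)}(f(x))=\iota_a(x)$. The seminorm is therefore invariant under $\mathcal F_{\rm mon}$.

## 4 Generalization error bounds

### 4.1 Background on empirical processes

The following statement combines Lemma 3.4.2 of van der Vaart and Wellner (1996) with Talagrand's concentration inequality (Bousquet 2002). A *bracket* $[l,u]$ is the set of functions lying pointwise between $l$ and $u$.

**Fact 1** Let $\mathcal G$ be a class of functions with $|g|\le1$ and $\mathbb Eg^2\le r$. Let $K\geq 2$. Suppose that for every $0<\epsilon\le r$, the class is covered by $(Kr/\epsilon)^{Kd}$ brackets with $\mathbb E(u-l)^2\le\epsilon$. For an i.i.d. sample of size $N$ and any $t\geq0$, with probability at least $1-e^{-t}$, the empirical and true means of every $g\in\mathcal G$ differ by at most
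$$C_K\left(\sqrt{\frac{r(d+t)}N}+\frac{d+t}N\right),$$
where $C_K$ depends only on $K$.

### 4.2 A bound for the penalized paradigm

Let $P=P_2$, let $\mu$ be its marginal, and put $\Delta(f)=\|\mu-f\mu\|$. By invariance, $\Delta(f^{-1})=\Delta(f)$.

Suppose $P_i=g_iP$, with $g_2$ the identity. Replacing $S_i$ by $g_i^{-1}S_i$ and $f_i$ by $g_i^{-1}f_i$ preserves all scores and the excess error of the output. For the analysis we may thus assume that every sample is drawn from $P$, and we drop the superscript $P$.

Given a pseudometric $\rho$ on $\mathbb H$, define
$$G_i(h)=Er(h)-\hat{Er}^{S_i}(h),\qquad Z_i(h)=\sup_{g\in\mathbb H}\Big(|G_i(g)-G_i(h)|-\frac\lambda4\rho(g,h)\Big).$$
A bar denotes an average over $i=2,\dots,n$.

**Lemma 1** Suppose that $\beta>0$ and $\mathcal N\subseteq\mathbb H$ satisfy:

(a) $\rho(h,f(h))\le2\Delta(f)+\beta$ for all $h\in\mathbb H$ and $f\in\mathcal F$;

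(b) every $h\in\mathbb H$ is within $\rho$-distance $\beta$ of a member of $\mathcal N$;

(c) $\mathbb E\|\hat\mu_i-\mu\|\le\beta$.

Then the expected excess error of penalized MT-ERM is at most
$$C\Big(\lambda\beta+\mathbb E\sup_{h\in\mathbb H}|\bar G(h)|+\mathbb E\sup_{h\in\mathcal N}\bar Z(h)+\sup_{h\in\mathbb H}\mathbb EZ_1(h)\Big).$$

*Proof* Let $\zeta_i=\|\hat\mu_i-\mu\|+\|\hat\mu_2-\mu\|$ and $W_i(h)=Z_i(h)+\lambda(\zeta_i+\beta)$. The penalty in $\Phi_i(h,f)$ differs from $\lambda\Delta(f)$ by at most $\lambda\zeta_i$. If $\rho(h,h_0)\le\beta$, then (a) gives
$$|G_i(f(h))-G_i(h_0)|\le Z_i(h_0)+\tfrac\lambda2(\Delta(f)+\beta).$$
Consequently, for all $f$,
$$Er(f(h))+\tfrac\lambda2\Delta(f)-W_i(h_0)\ \le\ \Phi_i(h,f)+G_i(h_0)\ \le\ Er(f(h))+\tfrac{3\lambda}2\Delta(f)+W_i(h_0).\tag{4.1}$$

Consider the first step of the paradigm. Let $U$ be the average of $\mathcal E(f_i(\hat h))+\frac\lambda2\Delta(f_i)$ over $i\ge2$. Choose $h_0\in\mathcal N$ within $\beta$ of $\hat h$. By minimality and the left inequality of (4.1), every fixed $h^*\in\mathbb H$ satisfies
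$$U\le\bar\Phi(h^*,\mathrm{id})-Er(\mathbb H)+\bar G(h_0)+\bar W(h_0).$$
We have $\mathbb E\bar\Phi(h^*,\mathrm{id})\le Er(h^*)+2\lambda\beta$. Taking the infimum over $h^*$ gives
$$\mathbb EU\le5\lambda\beta+\mathbb E\sup_{\mathbb H}|\bar G|+\mathbb E\sup_{\mathcal N}\bar Z.$$

For the second step, use (4.1) for task 1 with $h=h_0=\hat h$. Since $\Phi_1(\hat h,f_1)\le\Phi_1(\hat h,f_i)$, we get, for each $i\ge2$,
$$\mathcal E(f_1(\hat h))\le\mathcal E(f_i(\hat h))+\tfrac{3\lambda}2\Delta(f_i)+2W_1(\hat h).$$
Excess errors are nonnegative on $\mathbb H$, so averaging gives $\mathcal E(f_1(\hat h))\le3U+2W_1(\hat h)$. Finally, $\hat h$ is independent of $S_1$, so $\mathbb EW_1(\hat h)\le\sup_h\mathbb EZ_1(h)+3\lambda\beta$. □

### 4.3 Analysis of axis-aligned rectangles

Let $p(a)$ be the probability vector of $\iota_a$ under $\mu$, and put
$$\rho(g,h)=\mu(g\triangle h)+\|p(g)-p(h)\|_1.$$
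The first lemma says that a transformation cannot move a rectangle far without visibly moving $\mu$.

**Lemma 2** For every rectangle $h$ and every $f\in\mathcal F_{\rm mon}$, $\rho(h,f(h))\le2\Delta(f)$.

*Proof* The vector $p(f(h))$ is the law of $\iota_h$ under $f^{-1}\mu$. Hence $\|p(f(h))-p(h)\|_1\le\Delta(f)$.

Let $O$ be the intersection of those halfspaces $H_j$ of $h$ for which $f(H_j)\subseteq H_j$. Then $f(O)\subseteq O$. A point of $h\setminus f(h)$ lies in $H_j\setminus f(H_j)$ for some $j$. Since $\mathcal C_j$ is a chain, this $j$ is among those defining $O$. Thus $h\setminus f(h)\subseteq O\setminus f(O)$. As $O=\{\iota_a=2d+1\}$ for a frame $a$,
$$\mu(h\setminus f(h))\le\mu(O)-(f^{-1}\mu)(O)\le\Delta(f)/2.$$
The same argument, applied to $f(h)$ and $f^{-1}$, bounds $\mu(f(h)\setminus h)$. □

The next lemma explains the choice of seminorm. Its covering bound depends only on the ratio of the two scales.

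**Lemma 3** Fix a frame $a_0$ and $0<\epsilon\le r$. The frames $a$ with $\|p(a)-p(a_0)\|_1\le r$ can be divided into at most $(28r/\epsilon)^{2d}$ groups such that, in each group, all the functions $\iota_a$ agree outside a common set of $\mu$-measure at most $\epsilon$.

*Proof* Let $k=2d$ and $\tau=\epsilon/k$. We assign to $a=(H_1,\dots,H_k)$ an integer code $(c_1,\dots,c_k)$, starting from $X_1=\mathbb R^d$. Given $X_j$, put
$$c_j=\lfloor\mu(X_j\setminus H_j)/\tau\rfloor.$$
Let $A_j$ and $B_j$ be the intersection and the union of the sets $X_j\setminus H$, over all $H\in\mathcal C_j$ that give this value of $c_j$. Put $X_{j+1}=X_j\setminus B_j$. All these sets depend only on the code.

The sets $X_j\setminus H$ are nested, so continuity of measure gives
$$c_j\tau\le\mu(A_j)\le\mu(B_j)\le(c_j+1)\tau.$$
Now $\iota_a=j$ on $A_j$, and $\iota_a=k+1$ on $X_{k+1}$. The remaining points form $\bigcup_j(B_j\setminus A_j)$, which has measure at most $\epsilon$. Grouping frames by their code therefore gives the required agreement.

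It also follows that $\sum_{j\le k}|p_j(a)-c_j\tau|\le2\epsilon$. So every code lies within $\ell_1$-distance $N=4kr/\epsilon$ of the integer vector $(\lfloor p_j(a_0)/\tau\rfloor)_{j\le k}$. The number of such codes is at most
$$2^k\binom{\lfloor N\rfloor+k}{k}\le(10er/\epsilon)^k.\qquad\square$$

**Lemma 4** Let $m\ge d$ and $\lambda=(d/m)^{1/4}$. There is an absolute constant $C_0$ such that, for every fixed rectangle $h$ and every $t\ge0$,
$$\Pr\left[Z_i(h)>C_0\frac{d+t}{\lambda m}\right]\le e^{-t}.$$

*Proof* Let $\ell_g$ be the 0–1 loss function of $g$. The class $\{\ell_g-\ell_h:\rho(g,h)\le r\}$ has second moments at most $r$, and Lemma 3 supplies the brackets required by Fact 1.

For each $k\ge0$, apply Fact 1 with $r_k=2^k\lambda^2$ and confidence parameter $t+k+1$. Use the arithmetic–geometric mean inequality and $\lambda\le1$. With probability at least $1-e^{-t}$, for all $k$ and all $g$ with $\rho(g,h)\le r_k$,
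$$|G_i(g)-G_i(h)|\le\frac{\lambda r_k}{16}+C\frac{d+t+k}{\lambda m}\le\frac{\lambda r_k}8+C'\frac{d+t}{\lambda m}.$$
The second step uses $1/(\lambda m)\le d/(\lambda m)=\lambda^3$ and the fact that $Ck-2^k/16$ is bounded above. For a given $g$, the least admissible $k$ has $r_k\le2\rho(g,h)+\lambda^2$, which proves the claim. □

**Theorem 1** Let $\mathcal F$ be any subgroup of $\mathcal F_{\rm mon}$, let $n\ge2$ and $m\ge d$, and let $\lambda=(d/m)^{1/4}$. For all $\mathcal F$-related tasks, penalized MT-ERM with the seminorm of Definition 4 has expected excess error at most
$$C\left(\sqrt{\frac d{nm}}+\Big(\frac dm\Big)^{3/4}\right).$$

*Proof* Apply Lemma 3 with $r=2$, so that all frames are included. It supplies brackets for the losses $\ell_h$ and for the indicators of the sets $\{\iota_a\in J\}$, $J\subseteq\{1,\dots,2d+1\}$. Fact 1 then gives
$$\mathbb E\|\hat\mu_i-\mu\|\le C\lambda^2,\qquad\mathbb E\sup_{\mathbb H}|\bar G|\le C\lambda^2/\sqrt n.$$

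Next take $\epsilon=\lambda^2$ in Lemma 3, and choose one rectangle from each group that contains one. This gives a $3\lambda^2$-net $\mathcal N$ for $\rho$ with $\ln|\mathcal N|\le Cd\ln(e/\lambda)$. Together with Lemma 2, we have verified the assumptions of Lemma 1 with $\beta=C\lambda^2$.

By Lemma 4, $\mathbb EZ_1(h)\le C\lambda^3$. Moreover, the variables $Y_i(h)=\lambda mZ_i(h)/C_0-d$ are independent across $i$ and satisfy $\mathbb Ee^{Y_i(h)/2}\le2$. Jensen's inequality gives
$$\mathbb E\max_{h\in\mathcal N}\sum_{i=2}^nY_i(h)\le2\ln\big(|\mathcal N|\,2^{n-1}\big).$$
Since $\lambda\ln(e/\lambda)\le1$, it follows that
$$\mathbb E\max_{\mathcal N}\bar Z\le C\lambda^3\Big(1+\frac{\ln(e/\lambda)}n\Big)\le C\Big(\lambda^3+\frac{\lambda^2}n\Big).$$
Lemma 1 now bounds the expected excess error by $C(\lambda^2/\sqrt n+\lambda^3)$. □

For $n=1$, ordinary empirical risk minimization satisfies the same bound. Note that under $\mathcal F_{\rm mon}$ all rectangles with nonempty interior are equivalent. In that case choosing an equivalence class does not reduce the VC-dimension at all, and yet Theorem 1 gives the full improvement.

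## 5 Lower bounds

In this section $M=m/d\ge1$, and $e_1,\dots,e_d$ are the standard basis vectors. The *bias* of a label $b$ is the mean of $y=2b-1$. Two labels with biases $\eta,\eta'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $2(\eta-\eta')^2$. By Pinsker's inequality, divergence at most $\frac12$ implies total variation distance at most $\frac12$.

We use the following form of the lemma of Assouad (1983).

**Lemma 5** Let data be drawn from a distribution indexed by $\sigma\in\{\pm1\}^d$. Let an output $a$ have loss $\sum_jL_j(\sigma,a)$, with $L_j\ge0$. Suppose that whenever $\sigma,\sigma'$ differ only in coordinate $j$,

- the two data distributions have total variation distance at most $\frac12$, and
- $L_j(\sigma,a)+L_j(\sigma',a)\ge\alpha$ for every $a$.

Then every learner has expected loss at least $d\alpha/4$ for some $\sigma$.

*Proof* For each such pair, the two expectations of $L_j$ sum to at least $\alpha/2$. Average over $\sigma$ and sum over $j$. □

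### 5.1 The limits of choosing an equivalence class

The output of MT-ERM under shifts minimizes the target's empirical error within its own class $[h]$. This property alone prevents a better exponent, however the class is chosen.

**Proposition 1** For $m\ge d$ there is a distribution $P_1$ on which every learner whose output $h$ minimizes $\hat{Er}^{S_1}$ over $[h]$ has expected excess error at least $c\sqrt{d/m}$.

*Proof* Put mass $\frac12$ at the origin, with label 1. Put mass $\frac1{2d}$ at each $e_j$, with bias $\gamma=1/(20\sqrt M)$. The rectangle $[0,1]^d$ is a Bayes classifier. Call $j$ *misleading* if $S_1$ has strictly more labels 0 than labels 1 at $e_j$.

If $h$ omits the origin, its excess error is at least $\frac12$. If $h$ contains both the origin and $e_j$, slide it along axis $j$ until its upper face is at $0$. This removes $e_j$ and affects no other point of the support, so $j$ cannot be misleading. In all cases, the excess error is at least $\gamma/(2d)$ times the number of misleading indices.

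If the labels at $e_j$ were unbiased, $j$ would be misleading with probability at least $\frac14(1-e^{-1/2})>0.09$. The bias changes this probability by at most $\gamma\sqrt{M/2}<0.04$. The expected excess error is thus at least $\gamma/40$. □

### 5.2 A family of hard distributions

Fix $0<w\le1$, $\omega\ge1/w$ and $0<\gamma\le\sqrt w/4$. For $\theta\in\{-1,0,1\}$, let
$$\eta_\theta(v)=\gamma\Big(\tanh\frac vw+\theta\,\frac{\cos\omega v}{4\omega w}\Big).$$
Put $\delta=1/(5\omega)$ and $\kappa=\gamma/(2w)$, and let $I=[-\frac52\delta,\frac52\delta]$. The standard normal density $\varphi$ exceeds $\frac13$ on $I$.

**Lemma 6** The function $\eta_\theta$ has a single zero $v_\theta$, at which it changes from negative to positive. On $I$ it satisfies $|\eta_\theta(v)|\ge\kappa|v-v_\theta|$. Moreover $v_0=0$, and $\delta\le-\theta v_\theta\le\frac32\delta$ for $\theta=\pm1$.

*Proof* For $0\le t\le\frac12$ we have $0.9t\le\tanh t\le t$ and $\tanh't\ge\frac34$. Outside the interior of $I$, $|\tanh(v/w)|\ge0.45/(\omega w)$, so $\eta_\theta(v)$ has the sign of $v$. On $I$, $\eta_\theta'\ge(\gamma/w)(\frac34-\frac14)=\kappa$.

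For $\theta=\pm1$, the zero has sign $-\theta$ and satisfies $\tanh(|v_\theta|/w)=\cos(\omega v_\theta)/(4\omega w)$. Hence $\cos(\frac12)/(4\omega)\le|v_\theta|\le1/(3.6\,\omega)$. □

For a large $R$ and $\sigma\in\{-1,0,1\}^d$, generate an example from $Q_\sigma$ as follows.

1. Draw a *tag* $(j,\xi)$ uniformly from $\{1,\dots,d\}\times\{\pm1\}$.
2. Draw a *depth* $v\sim N(0,1)$ and set $x_j=\xi(R-v)$.
3. Draw the other coordinates independently from $N(0,d)$.
4. Draw the label with bias $\eta_{\sigma_j}(v)$.

We reveal the tags of the training examples, which can only help the learner.

A predictor that also knew the tag of the test point would do best to predict 1 exactly when $v\ge v_{\sigma_j}$. The error of any classifier $g$ exceeds the error of this rule by $\sum_jL_j(g)$, where
$$L_j(g)=\mathbb E\Big[|\eta_{\sigma_j}(v)|\cdot\mathbf 1\{\text{the tag has index }j\text{ and }g\text{ disagrees with the rule}\}\Big].$$
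The rectangle $\prod_j[-R+v_{\sigma_j},R-v_{\sigma_j}]$ disagrees with the rule with probability tending to $0$ as $R\to\infty$. Therefore
$$\mathcal E^{Q_\sigma}(g)\ge\sum_jL_j(g)-o(1),$$
uniformly in $g$ and $\sigma$. The same holds for shifts of $Q_\sigma$. None of the estimates below depends on $R$, so we let $R\to\infty$ and omit the $o(1)$ term.

### 5.3 A lower bound for the target task

**Theorem 2** Let $\mathcal F$ be a group with $\mathcal F_{\rm shift}\subseteq\mathcal F\subseteq\mathcal F_{\rm mon}$. For all $n\ge1$ and $m\ge d$,
$$c\left(\sqrt{\frac d{nm}}+\Big(\frac dm\Big)^{3/4}\right)\le\mathcal R_{\mathcal F}(d,n,m)\le C\left(\sqrt{\frac d{nm}}+\Big(\frac dm\Big)^{3/4}\right).$$

*Proof* The upper bound was proved in Sect. 4.

The first term of the lower bound is classical. Let all tasks be equal and uniform on the points $\pm e_j$, with bias $\pm\sigma_j\gamma$ at $\pm e_j$, where $\gamma=\frac14(nM)^{-1/2}$. Some rectangle is a Bayes classifier. The data distributions for neighboring $\sigma$ have divergence at most $8nM\gamma^2=\frac12$, so Lemma 5 applies with $\alpha=\gamma/d$.

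For the second term, use Sect. 5.2 with $w=M^{-1/2}$, $\omega=1/w$ and $\gamma=\sqrt w/4$. Let $P_2=\dots=P_n=Q_0$, and let $P_1$ be $Q_0$ shifted by $\delta\sigma$, where $\sigma\in\{\pm1\}^d$. Only $S_1$ carries information about $\sigma$. Suppose that $\sigma,\sigma'$ differ only in coordinate $j$.

Consider the points with tag $(j,\xi)$ and $|R-\xi x_j|\le\delta/2$. Their depths under the two alternatives have opposite signs, and absolute values in $[\delta/2,3\delta/2]$. Their other coordinates have the same law under both alternatives. For any classifier, Lemma 6 shows that the two values of $L_j$ sum to at least
$$\alpha=\frac1d\cdot\frac\delta3\cdot\frac{\kappa\delta}2.$$

Now consider the divergence for one tagged example. Given the tag, $x_j$ is Gaussian and its mean changes by $2\delta$. Its variance is $1$ with probability $1/d$, and $d$ otherwise. This contributes at most $4\delta^2/d$. Since $\varphi\le\frac12$, the label contributes at most
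$$\frac1d\int\big(\eta_0(v+2\delta)-\eta_0(v)\big)^2dv\le\frac{4\delta^2}d\int\eta_0'(v)^2\,dv=\frac{4\delta^2}d\cdot\frac{4\gamma^2}{3w}\le\frac{\delta^2}d.$$
The divergence for the whole sample is thus at most $5M\delta^2=\frac15$. Lemma 5 gives expected excess error at least $\kappa\delta^2/24=cM^{-3/4}$. □

A single task with $N\geq d$ examples has minimax excess error of order $\sqrt{d/N}$. So $n$ shifted samples of size $m\ge d$ are worth
$$\Theta\big(m\cdot\min\{n,\sqrt{m/d}\,\}\big)$$
examples of the target task.

The requirement that the transformations be increasing cannot be dropped. The distributions on $\{\pm e_j\}$ used above are images of one another under coordinate reflections. If $\mathcal F$ contains these reflections, fix the extra tasks, let only the target depend on $\sigma$, and take $\gamma=\frac14M^{-1/2}$. Lemma 5 then gives $\mathcal R_{\mathcal F}\ge c\sqrt{d/m}$ for every $n$.

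### 5.4 A lower bound for the side lengths

In the second part of the last proof, the optimal side lengths were known to the learner. We now show that they are nearly as hard to learn as the target itself.

Under $Q_\sigma$, the sign $\sigma_j$ decides whether the $j$th side should be longer or shorter than $2R$. Changing this sign moves the oscillating part of the bias by half a period and leaves the slowly varying part in place. The next lemma shows that a random shift hides this change exponentially well, even though all $m$ examples of a task share that shift.

**Lemma 7** Let $D_\sigma$ be the law of $m\ge d$ tagged examples from $Q_\sigma$, all shifted by one independent standard Gaussian vector. If $\sigma,\sigma'\in\{\pm1\}^d$ differ in one coordinate, then
$$\mathrm{TV}(D_\sigma,D_{\sigma'})\le4\exp\big(Mw^2-\omega w/2\big).$$

*Proof* Let $j$ be that coordinate. By convexity of total variation, we may fix all coordinates of the shift except the $j$th, which we call $s$.

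We first separate the slow and the fast dependence on $s$. For an example with tag $(j,\xi)$, let $v'=R-\xi x_j$, where $x_j$ is the observed coordinate. Its depth is $v=v'+\xi s$, so $\cos\omega v=\cos(\omega\xi v'+\omega s)$. Let $q(z;s,\phi)$ be the density of a tagged example $z$ under $\sigma_j=1$, with this last occurrence of $\omega s$ replaced by a free phase $\phi$. The part of $q$ that depends on $s$ or $\phi$ is as follows.

- For a tag with index $j$, it is $\varphi(v'+\xi s)\,(1+y\eta)/2$, where
$$\eta=\gamma\Big(\tanh\frac{v'+\xi s}w+\frac{\cos(\omega\xi v'+\phi)}{4\omega w}\Big).$$
- For any other tag, it is the $N(0,d)$ density at $x_j-s$.

The two alternatives correspond to $\phi=\omega s$ and $\phi=\omega s+\pi$. For a sample $\mathbf z=(z_1,\dots,z_m)$, expand the trigonometric polynomial
$$F(\mathbf z;s,\phi):=\varphi(s)\prod_{l=1}^mq(z_l;s,\phi)=\sum_{|k|\le m}F_k(\mathbf z;s)\,e^{\mathrm ik\phi}.$$
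The even terms cancel between the alternatives. Hence
$$\mathrm{TV}(D_\sigma,D_{\sigma'})\le\sum_{k\text{ odd}}\int\left|\int_{\mathbb R}F_k(\mathbf z;s)\,e^{\mathrm ik\omega s}\,ds\right|d\mathbf z,\tag{5.1}$$
where integration over $\mathbf z$ includes summation over tags and labels.

We next bound $q$ for complex $s$. For real $a,b$,
$$|\tanh(a+\mathrm ib)|^2=\frac{\cosh2a-\cos2b}{\cosh2a+\cos2b},\qquad\operatorname{Im}\tanh(a+\mathrm ib)=\frac{\sin2b}{\cosh2a+\cos2b}.$$
So for $|\operatorname{Im}s|\le w/2$ and real $\phi$,
$$|\operatorname{Re}\eta|\le\tfrac12,\qquad|\operatorname{Im}\eta|\le\gamma\operatorname{sech}\big(2(v'+\xi\operatorname{Re}s)/w\big).$$
The first bound implies $\frac12(|1+\eta|+|1-\eta|)\le1+(\operatorname{Im}\eta)^2$. The second implies $\int(\operatorname{Im}\eta)^2dv'\le\gamma^2w\le w^2/16$. Adding $\pm\mathrm iw/2$ to the argument of a normal density of variance $V$ multiplies its modulus by $e^{w^2/(8V)}$. Thus, for all real $s$ and $\phi$,
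$$\int|q(z;s\pm\mathrm iw/2,\phi)|\,dz\le\frac1d\,e^{w^2/8}\Big(1+\frac{w^2}{16}\Big)+\Big(1-\frac1d\Big)e^{w^2/(8d)}\le1+\frac{5w^2}{8d}.$$
The modulus of $F_k$ is at most the average of $|F|$ over $\phi\in[0,2\pi]$. Therefore
$$\iint|F_k(\mathbf z;s\pm\mathrm iw/2)|\,ds\,d\mathbf z\le e^{w^2/8}\Big(1+\frac{5w^2}{8d}\Big)^m\le e^{Mw^2}.\tag{5.2}$$

For fixed $\mathbf z$, the function $F_k$ is holomorphic on a neighborhood of the strip $|\operatorname{Im}s|\le w/2$ and has Gaussian decay in the strip. By Cauchy's theorem we may move the inner integral of (5.1) to the line $\operatorname{Im}s=\operatorname{sign}(k)\,w/2$. On that line $|e^{\mathrm ik\omega s}|=e^{-|k|\omega w/2}$. Using (5.2) and $\omega w\ge1$, we conclude that
$$\mathrm{TV}(D_\sigma,D_{\sigma'})\le e^{Mw^2}\,\frac{2e^{-\omega w/2}}{1-e^{-\omega w}}\le4e^{Mw^2-\omega w/2}.\qquad\square$$

**Theorem 3** Let $n\ge1$, $m\ge d$ and $\Lambda=\ln(8n)$. Then
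$$\mathcal R_{\rm side}(d,n,m)\ge c\left(\sqrt{\frac d{nm}}+\min\Big\{\frac{(d/m)^{3/4}}{\Lambda^{5/4}},\ \frac1{\Lambda^2}\Big\}\right).$$
When $\Lambda\le m/d$, this determines $\mathcal R_{\rm side}$ up to a factor $C\Lambda^{5/4}$.

*Proof* Let the tasks be shifts of $Q_\sigma$, with $\sigma\in\{\pm1\}^d$. The loss $Er^{P_1}([h])-Er^{P_1}(\mathbb H)$ does not depend on the shifts, so we evaluate it under $Q_\sigma$. It is at least $\sum_j\inf_{g\in[h]}L_j(g)$.

Suppose that $\sigma,\sigma'$ differ only in coordinate $j$. By Lemma 6, the ideal side lengths $2R-2v_1$ and $2R-2v_{-1}$ differ by at least $4\delta$. The $j$th side of $h$ thus differs by at least $2\delta$ from $2R-2v_\theta$ for some $\theta\in\{\pm1\}$. Consider the alternative whose $j$th coordinate is $\theta$.

Every $g\in[h]$ has a face $(j,\xi)$ at a depth $u$ with $|u-v_\theta|\ge\delta$. For this tag and any values of the other coordinates, the depths accepted by $g$ form either the empty set or an interval with left endpoint $u$. So $g$ disagrees with the optimal rule on all of $(v_\theta-\delta,v_\theta)$ or on all of $(v_\theta,v_\theta+\delta)$. Both intervals lie in $I$. Hence
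$$L_j(g)\ge\alpha:=\frac1{2d}\cdot\frac13\cdot\frac{\kappa\delta^2}2.$$
Whenever neighboring data distributions are within total variation distance $\frac12$, Lemma 5 gives
$$\mathcal R_{\rm side}\ge\frac{\kappa\delta^2}{48}=\frac{c\,\gamma}{w\omega^2}.\tag{5.3}$$

First take no shifts, $w=\omega=1$ and $\gamma=\frac14(nM)^{-1/2}$. Neighboring biases differ by at most $\gamma/2$, and only for tags with index $j$. The divergence is at most $nM\gamma^2/2<\frac12$, and (5.3) gives the first term.

Next give the tasks independent standard Gaussian shifts. A lower bound on average over the shifts implies one for the worst shifts. Take
$$w=\min\{1,\sqrt{\Lambda/M}\},\qquad\omega=4\Lambda/w,\qquad\gamma=\sqrt w/4.$$
By Lemma 7, the total variation distance for one task is at most $4e^{-\Lambda}=1/(2n)$. For $n$ independent tasks it is at most $\frac12$. Now (5.3) gives $cw^{3/2}/\Lambda^2$, which is the second term.

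Finally, Theorem 1 also bounds $\mathcal R_{\rm side}$, because its learner outputs a rectangle. When $\Lambda\le M$, the minimum in the statement is its first entry, which proves the last claim. □

Ben-David and Schuller Borbely observed that, for learning side lengths, their bounds value $n$ shifted samples like one sample whose size grows linearly in $n$. Those bounds need order $d/\epsilon^2$ or more examples in each task. Theorem 1 extends this linear growth, up to constants, to tasks of size of order $d/\epsilon^{4/3}$.

Theorem 3 shows that the exponent $4/3$ cannot be lowered. If $0<\epsilon<1$, $0<a\le5/6$ and $d\le m\le d\,\epsilon^{-4/3+a}$, then learning the side lengths to accuracy $\epsilon$ requires
$$n\ge\tfrac18\exp\big(c\,\epsilon^{-3a/5}\big).$$

## 6 Analysis of general classes of convex sets

The improvement over $m^{-1/2}$ is not special to rectangles. We use three standard bounds for an i.i.d. sample of size $N$ (see Boucheron et al. 2005, Sects. 3 and 5.1).

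- Over a class of sets with growth function $\Pi$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{\ln(2\Pi(N))/N}$.
- If the class has VC-dimension $V\geq1$, this expectation is at most $C\sqrt{V/N}$.
- For such a class, with probability at least $1-e^{-t}$, the difference for every set $A$ is at most $C(\sqrt{u\Pr[A]}+u)$, where $u=(V\ln(eN)+t)/N$.

**Theorem 4** Let $\mathbb H$ be a shift-closed class of convex subsets of $\mathbb R^d$ with VC-dimension $D\geq1$. Suppose that $n\ge2$ and $a:=D\ln(em)/m\le1$. With a suitable seminorm and $\lambda=a^{1/3}$, penalized MT-ERM has expected excess error at most
$$C\left(\sqrt{\frac D{nm}}+\Big(\frac{D\ln(em)}m\Big)^{2/3}\right)$$
on all $\mathcal F_{\rm shift}$-related tasks.

*Proof* Let $K=\lceil a^{-1/3}\rceil$. Let $\|\nu-\nu'\|$ be the supremum of $|\nu(O)-\nu'(O)|$ over unions $O$ of at most $K$ members of $\mathbb H$. By Sauer's lemma and the first bound above, $\mathbb E\|\hat\mu_i-\mu\|\le C\sqrt{Ka}$. Take $\rho(g,h)=\mu(g\triangle h)$ and $\mathcal N=\mathbb H$.

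Fix $h$ and a shift $s$. For $1\le j\le K$, let $O_j=\bigcup_{l=0}^{j-1}(h+ls)$. By convexity, $\{l\in\mathbb Z:x\in h+ls\}$ is an interval for every $x$. It follows that $h\setminus(h+s)\subseteq O_j\setminus(O_j+s)$.

If $x\in(O_j+s)\setminus O_j$, then this interval starts at $j$. These $K$ sets are therefore disjoint, and one of them has measure at most $1/K$. For that $j$,
$$\mu(h\setminus(h+s))\le\mu(O_j)-\mu(O_j+s)+1/K\le\Delta(s)+1/K.$$
By symmetry, $\rho(h,h+s)\le2\Delta(s)+2/K$. Lemma 1 thus applies with $\beta=Ca^{1/3}$.

The second bound above gives $\mathbb E\sup|\bar G|\le C\sqrt{D/(nm)}$. Apply the third to the sets on which one member of $\mathbb H$ errs and another does not, which form a class of VC-dimension $O(D)$. With the arithmetic–geometric mean inequality, it gives $\mathbb E\sup_hZ_i(h)\le Ca/\lambda$. Substituting $\lambda=a^{1/3}$ in Lemma 1 completes the proof. □

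## 7 Conclusions and future work

For agnostic learning of shifted rectangles, sufficiently many related tasks reduce the sample size per task from order $d/\epsilon^2$ to order $d/\epsilon^{4/3}$, and no learner does better. The improvement comes from the relation between the marginal distributions, which is not used when a learner only selects an equivalence class and minimizes empirical error in it.

Three questions remain open. Our bounds for the side lengths differ by a factor $\ln^{5/4}(8n)$ when $\ln(8n)\le m/d$, and we do not know the right power of the logarithm. We do not know whether the exponent $2/3$ of Theorem 4 can be raised to $3/4$ for all convex VC classes. Finally, our results concern sample size only, and it would be useful to know when these rates can be attained efficiently.

## References

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., & Ullman, J. (2024). Metalearning with very few samples per task. In *Proceedings of COLT*. arXiv:2312.13978.

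Assouad, P. (1983). Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I*, 296, 1021–1024.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37, 577–580.

Bandeira, A. S., Niles-Weed, J., & Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2, 25–75.

Baxter, J. (2000). A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 149–198.

Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., & Vaughan, J. W. (2010). A theory of learning from different domains. *Machine Learning*, 79, 151–175.

Ben-David, S., Gehrke, J., & Schuller, R. (2002). A theoretical framework for learning from a pool of disparate data sources. In *Proceedings of KDD*.

Ben-David, S., & Schuller Borbely, R. (2008). A notion of task relatedness yielding provable multiple-task learning guarantees. *Machine Learning*, 73, 273–287.

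Bigot, J., & Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Annals of Statistics*, 38, 2422–2464.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 495–500.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1257–1272.

Hanneke, S., & Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 50. arXiv:2006.15785.

Hanneke, S., & Xu, M. (2026). When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics*, 38, 1323–1342.

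Massart, P., & Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, 34, 2326–2366.

Maurer, A., Pontil, M., & Romera-Paredes, B. (2016). The benefit of multitask representation learning. *Journal of Machine Learning Research*, 17(81), 1–32.

Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Annals of Mathematical Statistics*, 18, 529–539.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Wald, A. (1943). An extension of Wilks' method for setting tolerance limits. *Annals of Mathematical Statistics*, 14, 45–55.
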